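\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\op}{\mathrm{op}}
\newcommand{\nuc}{\mathrm{nuc}}
\newcommand{\nrm}{\mathrm{norm}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{The Global Optimum of Gaussianized Design Optimization:\\ A Phase Transition in Covariate Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussianized design assigns treatments by discretizing a Gaussian vector whose correlation matrix $\Sigma$ is optimized for covariate balance. The optimization is non-convex, and existing guarantees are local. We determine how much its global optimum achieves. Take $n$ units, $d$ Gaussian covariates with $\log n\ll d\le n^{1-\gamma}$, and a robustness budget $\|\Sigma\|_{\op}\le L$. With two arms, the smallest attainable imbalance, relative to independent assignment, is
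\[
(1-2/\pi)\exp\{-\Theta(\sqrt c+c)\},\qquad c=\lim L\log n/d .
\]
Thus a share $1-2/\pi$ of the imbalance survives every choice of $\Sigma$ until the worst-case mean squared error is inflated by a factor of order $d/\log n$. Below this threshold, one gradient step is asymptotically a global optimizer. For any number of arms, the imbalance can be made to vanish if and only if $c=\infty$. With three or more arms and an intercept, we also find the limiting optimum of the operator-norm objective with no budget at all. The main tool is a uniform inequality for Hadamard cubes of correlation matrices, proved by chaining along a log-determinant cutting-plane code.
\end{abstract}

\section{Introduction}\label{sec:intro}
A randomized experiment estimates treatment effects more precisely when covariates are balanced across its arms. Balance requires dependence among the assignments, and dependence can raise the error for outcomes that the covariates do not explain. A family of designs should therefore be judged by how much balance it delivers for a given loss of robustness \citep{harshaw}.

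\citet{glt} introduced a flexible family. They set $D_i=g(T_i)$, where $T\sim\cN(0,\Sigma)$ and $\Sigma$ ranges over the elliptope
\[
\cE=\{\Sigma\in\R^{n\times n}:\Sigma\succeq0,\ \Sigma_{ii}=1\}.
\]
The treatment covariance is then an entrywise function $f(\Sigma)$. For covariates $X\in\R^{n\times d}$, they minimize a norm of $X^\top f(\Sigma)X$ by projected gradient descent (PGD-Gauss). They note two limitations: the algorithm finds only local optimizers, and the family omits some designs. This paper quantifies both. (i) How far is PGD-Gauss from the best Gaussianized design? (ii) How far is the best Gaussianized design from full balance?

Both questions call for a lower bound that holds for every $\Sigma$, including matrices found by exhaustive search after seeing $X$. Section~\ref{sec:frame} provides one. Section~\ref{sec:opt} matches it with constructions and locates a phase transition. Section~\ref{sec:maps} shows that other maps $g$ and vector-valued latent variables face a similar limit.

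\subsection{An Example: Two Treatment Arms}\label{sec:example}
Let $D_i=\mathrm{sign}(T_i)$, so that $\Cov(D)=f(\Sigma)$ with $f(\rho)=\frac2\pi\arcsin\rho$. The Horvitz--Thompson estimator of the average treatment effect has mean squared error (MSE) $n^{-2}y^\top f(\Sigma)y$, where $y_i=Y_i(1)+Y_i(-1)$. Its worst-case MSE, relative to independent assignment, is $\|f(\Sigma)\|_{\op}$, which lies between $\frac2\pi\|\Sigma\|_{\op}$ and $\|\Sigma\|_{\op}$. We therefore treat a bound on $\|\Sigma\|_{\op}$ as a robustness budget. For $\nrm\in\{\nuc,\op\}$, the nuclear or operator norm, define
\begin{equation}\label{eq:obj}
B_{\nrm}(\Sigma)=\frac{\|X^\top f(\Sigma)X\|_{\nrm}}{\|X^\top X\|_{\nrm}},\qquad
\OPT_{\nrm}(L)=\min_{\Sigma\in\cE,\ \|\Sigma\|_{\op}\le L}B_{\nrm}(\Sigma).
\end{equation}
Independent assignment has $B_{\nrm}=1$. We let $d$ and $L$ depend on $n$.

\begin{assumption}\label{as}
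The rows $X_i$ are i.i.d.\ $\cN(0,I_d)$. For a fixed $\gamma\in(0,1)$,
\[
d/\log n\to\infty,\qquad d\le n^{1-\gamma},\qquad L\ge1+\gamma,\qquad L\log n/d\to c\in[0,\infty].
\]
\end{assumption}

\begin{theorem}\label{thm:two}
Suppose Assumption~\ref{as} holds and there are two arms. There are constants $C_1,C_2>0$, depending only on $\gamma$, such that
\[
\Bigl(1-\frac2\pi\Bigr)e^{-C_2(\sqrt c+c)}-o_P(1)\le\OPT_{\nuc}(L)\le\Bigl(1-\frac2\pi\Bigr)e^{-C_1(\sqrt c+c)}+o_P(1).
\]
In particular, $\OPT_{\nuc}(L)$ tends in probability to $1-2/\pi$ if and only if $c=0$, and to $0$ if and only if $c=\infty$.
\end{theorem}

To interpret this, suppose $y=X\beta+\varepsilon$, where $\beta$ and $\varepsilon$ are independent and centered, with covariances proportional to the identity. Let $R^2$ be the share of $\E\|y\|^2$ due to $X\beta$. The average MSE, relative to independent assignment, equals $1-R^2+R^2B_{\nuc}(\Sigma)$. Its best value is therefore $1-\frac2\pi R^2+o_P(1)$ throughout the range $1+\gamma\le L\ll d/\log n$. By contrast, the Gram--Schmidt Walk design reaches $1-R^2+o_P(1)$ with worst-case inflation $1+\gamma$ \citep{harshaw}. A Gaussianized design matches this only if its inflation is of larger order than $d/\log n$.

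\section{Related Work}
Thresholding a correlated Gaussian vector is the rounding scheme of \citet{gw}. Besides \citet{glt}, it is used for experimental design by \citet{bhat} and \citet{thiya}. The constant $2/\pi$ is familiar from \citet{nesterov}, whose inequality $\arcsin(\Sigma)\succeq\Sigma$ gives a guarantee for maximization. For our minimization problem it is uninformative, because $X^\top\Sigma X$ can be made negligible.

The closest lower bound is due to \citet{cyt}. He shows that matched pairs cannot balance even linear outcomes unless $d=o(\log n)$, and he proves lower bounds for all designs over nonparametric outcome classes. Matched pairs are the Gaussianized designs whose $\Sigma$ consists of $2\times2$ blocks with correlation $-1$, so they have $L=2$. Our bounds cover the whole elliptope at every budget, and give the threshold $d\asymp L\log n$. \citet{cs} analyze couplings within matched groups, including the Gaussian copula, through a spectral decomposition in which the linear Hermite component plays a special role. For particular random matrices $\Sigma$, the linearization of $f(\Sigma)$ is also well known \citep{elk}. The difficulty here is that $\Sigma$ is arbitrary, depends on $X$, and may have many large entries.

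Our proofs borrow three ideas. The log-determinant potential on the elliptope comes from online learning \citep{christiano}. Short codes for Gram matrices at one accuracy are studied by \citet{ak}; we need a single length bound across all accuracies. Combining a weak second moment bound with concentration is due to \citet{frieze}.

\section{A Uniform View of Mehler's Expansion}\label{sec:frame}
Throughout, $G=XX^\top$ and $\ell=\log n$. We write $\circ$ for the entrywise product and $\Sigma^{\circ m}$ for the entrywise power. The letter $C$ denotes an absolute constant that may change from line to line.

\subsection{Covariate Balance Measures}
With $K$ arms, let $q_k=\Phi^{-1}(k/K)$ and set $D_i=k$ when $q_{k-1}<T_i\le q_k$. The indicators of arm $k$ have covariance matrix $\Cov_k(D)=f_k(\Sigma)$. By Mehler's formula, $f_k$ is a power series whose coefficients are the squared Hermite coefficients of the indicator of $(q_{k-1},q_k]$. For an estimand with weights $w\neq0$, the balance measure of \citet{glt} is $\sum_kw_k^2\|X^\top f_k(\Sigma)X\|_{\nrm}$. Put
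\begin{equation}\label{eq:f}
f(\rho)=\frac{\sum_kw_k^2f_k(\rho)}{\sum_kw_k^2f_k(1)}=\sum_{m\ge1}a_m\rho^m,\qquad a_m\ge0,\quad\sum_{m\ge1}a_m=1 .
\end{equation}
Their nuclear-norm measure, divided by its value at $I_n$, is then $B_{\nuc}$ in \eqref{eq:obj}. Their nuclear-norm measure for continuous treatments has the same form. We therefore allow any fixed series $f$ with coefficients as in \eqref{eq:f}.

For discrete arms, $f$ is never a polynomial, because an indicator has infinitely many nonzero Hermite coefficients. For two arms, $a_1=2/\pi$, the even coefficients vanish, and $a_m\asymp m^{-3/2}$ for odd $m$. The Schur product theorem gives
\begin{equation}\label{eq:schur}
0\preceq\Sigma^{\circ m}\preceq\|\Sigma\|_{\op}I_n\qquad(\Sigma\in\cE,\ m\ge1).
\end{equation}
Hence any term of the series may be dropped in a lower bound. This yields a first bound for arbitrary covariates, in terms of the coherence $\mu=n\max_{i\ne j}|G_{ij}|/\tr G$.

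\begin{proposition}\label{prop:easy}
For every $X\ne0$ and $\Sigma\in\cE$,
\[
B_{\nuc}(\Sigma)\ge(1-a_1)\bigl\{1-\mu(\|\Sigma\|_F^2/n-1)\bigr\}\ge(1-a_1)\bigl\{1-\mu(\|\Sigma\|_{\op}-1)\bigr\}.
\]
\end{proposition}
\begin{proof}
For $m\ge2$ we have $\tr(X^\top\Sigma^{\circ m}X)\ge\tr G-\sum_{i\ne j}|G_{ij}|\Sigma_{ij}^2$. Sum with weights $a_m$, and use $\|\Sigma\|_F^2\le n\|\Sigma\|_{\op}$.
\end{proof}

\subsection{A Uniform Inequality for Hadamard Cubes}
Under Assumption~\ref{as}, $\mu$ has order $\sqrt{\ell/d}$, so Proposition~\ref{prop:easy} stops at $L\asymp\sqrt{d/\ell}$. Reaching $d/\ell$ requires cancellation among the $G_{ij}$, uniformly in $\Sigma$. Define
\[
\Lambda(\Sigma)=\Bigl\{\frac1n\sum_i\Bigl(\sum_j\Sigma_{ij}^2\Bigr)^2\Bigr\}^{1/2}.
\]
Since $\sum_j\Sigma_{ij}^2=(\Sigma^2)_{ii}\le\|\Sigma\|_{\op}$, we have $\|\Sigma\|_F^2/n\le\Lambda(\Sigma)\le\|\Sigma\|_{\op}$.

\begin{theorem}\label{thm:cube}
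Let $n\ge3$ and $\ell\le d\le n$. Let the rows of $X$ be independent, with $\E e^{u^\top X_i}\le e^{\|u\|^2/2}$ for all $u\in\R^d$. With probability at least $1-2/n$, simultaneously for all $\Sigma,\Gamma\in\cE$,
\[
\Bigl|\sum_{i\ne j}G_{ij}\Sigma_{ij}^3\Gamma_{ij}\Bigr|\le Cn\Bigl\{\sqrt{d\,\Lambda(\Sigma)\,\ell}+\Lambda(\Sigma)\,\ell\Bigr\}.
\]
\end{theorem}

Take $\Gamma=\Sigma^{\circ(m-3)}$, with $\Sigma^{\circ0}$ the all-ones matrix. If $\|\Sigma\|_{\op}\ll d/\ell$, every term of degree $m\ge3$ then contributes $\tr G+o(nd)$, as it would under independent assignment.

\begin{proof}[Proof Sketch]
We encode $\Sigma$ by a word that is revealed in stages. After stage $k$, all entries are known to accuracy $2^{-k}$. A log-determinant potential shows that the stage lengths, weighted by $4^{-k}$, sum to $O(n)$. At each stage we replace $\rho^3$ by its tangent line at the current approximation. The difference of two tangent lines is affine in $\Sigma$, so Grothendieck's inequality controls its expected supremum. The difference is also of second order in $2^{-k}$, which pays for a union bound over words. Section~\ref{app:cube} gives the full proof.
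\end{proof}

\section{Global Design Optimization}\label{sec:opt}
\subsection{The Phase Transition}
Let $\Sigma^{(1)}$ be the Gram matrix of the normalized rows of $I_n-(G-\diag G)/n$. When $a_1>0$, this is the output of one nuclear-norm step of PGD-Gauss from $I_n$, with step size $1/(na_1)$.

\begin{theorem}\label{thm:general}
Suppose Assumption~\ref{as} holds, and fix $f$ as in \eqref{eq:f}.
\begin{enumerate}
\item[(a)] $\OPT_{\nuc}(L)\le(1-a_1)\bigl(1-\sqrt{1-e^{-\gamma c}}\bigr)+o_P(1)$.
\item[(b)] If $c<\infty$, then $\OPT_{\nuc}(L)\ge(1-a_1-a_2)\{1-C(\sqrt c+c)\}-o_P(1)$.
\item[(c)] If $c<\infty$ and $f$ is not a polynomial, then $\OPT_{\nuc}(L)\ge v-o_P(1)$ for a constant $v>0$ depending only on $f$ and $c$. For two arms, one may take $v=e^{-C(1+c)}$.
\item[(d)] Suppose $c=0$, and either $a_2=0$ or $L^2\ell/d\to0$. Then, for both norms, $\OPT_{\nrm}(L)$ and $B_{\nrm}(\Sigma^{(1)})$ tend to $1-a_1$ in probability, and $\|\Sigma^{(1)}\|_{\op}=1+o_P(1)$.
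\end{enumerate}
\end{theorem}

Parts (a) and (c) answer question (ii): with any fixed number of arms, the nuclear-norm imbalance can be made to vanish exactly when $L\log n/d\to\infty$. Part (d) answers question (i) in its range: one step is asymptotically optimal, and neither further iterations nor a global search improves on it within the budget.

For $c>0$, the design behind (a) is of a different kind. It divides the units into blocks of size about $L$ whose covariate sums are unusually small. It gives each block one latent variable, and then projects out the covariates. This is an existence result, and we do not claim that the blocks can be found efficiently.

\subsection{Three or More Arms Without a Budget}
When $a_2>0$, an intercept penalizes strongly dependent designs, and no constraint on $\Sigma$ is needed. Let $\tilde X=[\mathbf 1,X]$.

\begin{theorem}\label{thm:free}
Let $X$ and $d$ be as in Assumption~\ref{as}. Fix $K\ge3$ and weights with $w_1\ne0$ or $w_K\ne0$. Then, in probability,
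\[
\min_{\Sigma\in\cE}\ \frac{\sum_kw_k^2\|\tilde X^\top f_k(\Sigma)\tilde X\|_{\op}}{\sum_kw_k^2\|\tilde X^\top f_k(I_n)\tilde X\|_{\op}}\longrightarrow1-a_1 .
\]
The matrix $\Sigma^{(1)}$ built from $\tilde X$ attains this limit.
\end{theorem}

For equal weights, with $\phi$ the standard normal density,
\[
a_1=\frac K{K-1}\sum_{k=1}^K\{\phi(q_{k-1})-\phi(q_k)\}^2\le\frac1{K-1},
\]
where the inequality is Cauchy--Schwarz. The global optimum thus removes $39.7\%$ of the objective with three arms and $28.7\%$ with four. The larger gains in the simulations of \citet{glt} use $d=5$, outside the regime considered here.

\section{Other Gaussianization Maps}\label{sec:maps}
One may hope to avoid these limits by replacing the quantile map, or by giving each unit several latent variables. For budgets $L\ll1/\mu$, neither change leads to full balance.

\begin{proposition}\label{prop:maps}
Let $T_1,\dots,T_n\in\R^p$ be jointly Gaussian, with $T_i\sim\cN(0,I_p)$ and joint covariance of operator norm at most $L$. Let $D_i=g_i(T_i)$ be uniform on $\{1,\dots,K\}$, for arbitrary measurable maps $g_i$. For every $X\neq0$,
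\[
\frac{\sum_k\tr(X^\top\Cov_k(D)X)}{(1-1/K)\tr G}\ge1-\kappa_K-\mu(L-1),\qquad\kappa_K=\frac{K^2\phi(q_1)^2}{K-1}.
\]
\end{proposition}

Here $\kappa_2=2/\pi$, and $\kappa_K\sim2\log K/K$ as $K\to\infty$. The bound does not depend on $p$. With two arms and a bounded budget, the sign map with $\Sigma^{(1)}$ is therefore asymptotically optimal in this larger class as well, under Assumption~\ref{as}.

\section{Conclusion}
For two arms, the value of Gaussianized design optimization is governed by the ratio $L\log n/d$. When the ratio is small, one gradient step solves the problem, and the remaining imbalance is a property of the design class. For any number of arms, full balance requires the ratio to diverge.

Two questions remain open. We determine the exponent in Theorem~\ref{thm:two} only up to constants. Also, when $a_2>0$ and $\sqrt{d/\ell}\lesssim L\ll d/\ell$, we place $\OPT_{\nuc}(L)$ only between $1-a_1-a_2$ and $1-a_1$. A version of Theorem~\ref{thm:cube} for Hadamard squares would close this gap.

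\appendix
\section{Main Proofs}
We use two published results.

\emph{Grothendieck's inequality} \citep[see][]{pisier}. Every matrix in $\cE$ belongs to $2\,\mathrm{conv}\{st^\top:s,t\in\{\pm1\}^n\}$.

\emph{Talagrand's comparison inequality} \citep[Section 8.6]{vershynin}. Let $\xi$ be a random vector with $\E e^{\langle\xi,a\rangle}\le e^{\|a\|^2/2}$ for all $a$, and let $\zeta$ be a standard Gaussian vector. For a bounded set $\mathcal A$ and $u\ge0$, with probability at least $1-2e^{-u^2}$,
\begin{equation}\label{eq:tal}
\sup_{a\in\mathcal A}|\langle\xi,a\rangle|\le C\Bigl(\E\sup_{a\in\mathcal A}|\langle\zeta,a\rangle|+u\sup_{a\in\mathcal A}\|a\|\Bigr).
\end{equation}

Under Assumption~\ref{as}, standard Gaussian estimates \citep[Chapters 3 and 4]{vershynin} also give
\begin{equation}\label{eq:std}
\|X^\top X/n-I_d\|_{\op}=o_P(1),\qquad\max_i\|X_i\|^2=O_P(d),\qquad\mu=O_P(\sqrt{\ell/d}).
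\end{equation}
The first two estimates hold for $\tilde X$ too, and the first implies $\tr G=(1+o_P(1))nd$. The following lemmas are proved in Section~\ref{app:lemmas}.

\begin{lemma}\label{lem:rip}
Under the conditions of Theorem~\ref{thm:cube}, there is an absolute constant $C_0$ such that, with probability at least $1-1/n$,
\begin{equation}\label{eq:rip}
\|X^\top z\|\le C_0\bigl(\sqrt d\,\|z\|_2+\sqrt\ell\,\|z\|_1\bigr)\qquad\text{for all }z\in\R^n .
\end{equation}
Under Assumption~\ref{as} with $c<\infty$, with probability tending to one, $\|X^\top z\|\ge e^{-4c-2}\sqrt d\,\|z\|_2$ for all $z$ with at most $4L$ nonzero entries.
\end{lemma}

\begin{lemma}\label{lem:code}
Let $\delta_k=2^{-k}$. To each $\Sigma\in\cE$ one can attach nonempty words $\omega_1,\omega_2,\dots$ over a fixed alphabet of at most $n^2$ letters, and matrices $S_0=0,S_1,S_2,\dots$ with entries in $[-1,1]$, such that:
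\begin{enumerate}
\item[(i)] $\omega_k$ alone determines $k$ and $S_0,\dots,S_k$;
\item[(ii)] entrywise, $|S_k-\Sigma|\le\delta_k$ and $|S_k|\le2|\Sigma|\,\mathbb I\{|\Sigma|>\delta_k/3\}$;
\item[(iii)] the lengths satisfy $\sum_{k\ge1}\delta_k^2|\omega_k|\le Cn$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:blocks}
Let $X$ and $d$ be as in Assumption~\ref{as}, and let the integers $b=b_n$ satisfy $b\ell/d\to c'\in(0,\infty)$. There is a partition of the units into blocks of size at most $b$ whose $0$--$1$ membership matrix $Z$, with one column per block, satisfies
\[
\|X^\top Z\|_F^2\le\bigl(1-\sqrt{1-e^{-\gamma c'}}+o_P(1)\bigr)nd .
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:cube}}\label{app:cube}
For an $n\times n$ matrix $N$, define
\[
[N]=\sqrt d\,\|N\|_F+\sqrt\ell\,\Bigl\{\sum_i\Bigl(\sum_j|N_{ij}|\Bigr)^2\Bigr\}^{1/2}.
\]
This norm is monotone in the absolute values of the entries. Below, absolute values of matrices and inequalities between them are entrywise. Write $\Lambda=\Lambda(\Sigma)$.

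\medskip\noindent\underline{Step 1. Telescope tangent lines.}
Let $p(s,\rho)=3s^2\rho-2s^3$, so that $\rho^3-p(s,\rho)=(\rho-s)^2(\rho+2s)$. Take $S_k$ from Lemma~\ref{lem:code} and $J=\lceil\log_2n\rceil$. Applying $p$ entrywise,
\begin{equation}\label{eq:tele}
\Sigma^{\circ3}=\sum_{k=0}^{J-1}N_k+R,\qquad N_k=p(S_{k+1},\Sigma)-p(S_k,\Sigma),\qquad|R|\le3/n^2 .
\end{equation}
Set $U_k=\delta_k(|S_k|+|S_{k+1}|)$. We have $N_k=W_k\circ\Sigma+W_k'$, where
\[
W_k=3(S_{k+1}^{\circ2}-S_k^{\circ2}),\qquad W_k'=-2(S_{k+1}^{\circ3}-S_k^{\circ3}).
\]
The matrices $U_k,W_k,W_k'$ depend only on $\omega_{k+1}$. Since $|S_{k+1}-S_k|\le2\delta_k$,
\begin{equation}\label{eq:sizes}
|W_k|\le6U_k,\qquad|W_k'|\le8U_k,\qquad|N_k|\le12\delta_kU_k .
\end{equation}
For the last bound, integrate $\partial_sp=6s(\rho-s)$ between corresponding entries of $S_k$ and $S_{k+1}$, where $|\rho-s|\le\delta_k$.

By Lemma~\ref{lem:code}(ii), $U_k\le4\delta_k|\Sigma|\,\mathbb I\{\delta_k<6|\Sigma|\}$. Hence $\sum_k\|U_k\|_F^2\le Cn\Lambda$ and $\sum_kU_k\le48\Sigma^{\circ2}$. The second bound gives $\sum_k(\sum_jU_{k,ij})^2\le(48\sum_j\Sigma_{ij}^2)^2$ for each $i$. Therefore
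\begin{equation}\label{eq:energy}
\sum_k[U_k]^2\le Cn(d\Lambda+\ell\Lambda^2).
\end{equation}

\medskip\noindent\underline{Step 2. Bound the contribution of one word.}
Fix $H\subset\{1,\dots,n\}$. Condition on the rows $(X_j)_{j\notin H}$, and suppose they satisfy \eqref{eq:rip} for all $z$ supported outside $H$. Let $A(N)$ be the matrix with rows $\sum_{j\notin H}N_{ij}X_j$, $i\in H$. Then
\[
F_H(N):=\sum_{i\in H,\,j\notin H}G_{ij}N_{ij}=\langle X_H,A(N)\rangle,\qquad\|A(N)\|_F\le C_0[N],
\]
and $X_H=(X_i)_{i\in H}$ satisfies the hypothesis of \eqref{eq:tal}.

Fix a word $\omega$ that occurs as $\omega_{k+1}$ for some matrix. This fixes $k$, $U_k$, $W_k$ and $W_k'$. Let $\mathcal A$ consist of all $A(N_k\circ\Gamma)$, where $\Gamma\in\cE$ and $\Sigma$ ranges over the matrices with $\omega_{k+1}=\omega$. By \eqref{eq:sizes}, every element of $\mathcal A$ has norm at most $C\delta_k[U_k]$.

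Next, $N_k\circ\Gamma=W_k\circ(\Sigma\circ\Gamma)+W_k'\circ\Gamma$, and both $\Sigma\circ\Gamma$ and $\Gamma$ lie in $\cE$. Grothendieck's inequality gives
\[
\sup_{a\in\mathcal A}|\langle\zeta,a\rangle|\le2\max_{s,t}|\langle\zeta,A(W_k\circ st^\top)\rangle|+2\max_{s,t}|\langle\zeta,A(W_k'\circ st^\top)\rangle|.
\]
Each maximum is over $4^n$ centered Gaussian variables with standard deviation at most $8C_0[U_k]$. The expectation is thus at most $C\sqrt n\,[U_k]$. Apply \eqref{eq:tal} with $u^2=(n+3|\omega|)\ell$. Except with probability $2n^{-n-3|\omega|}$, all these $\Sigma$ and $\Gamma$ satisfy
\begin{equation}\label{eq:word}
|F_H(N_k\circ\Gamma)|\le C[U_k]\Bigl\{\sqrt n+\delta_k\sqrt{(n+3|\omega_{k+1}|)\ell}\Bigr\}.
\end{equation}

\medskip\noindent\underline{Step 3. Sum over scales.}
There are $2^n$ sets $H$ and at most $n^{2r}$ words of length $r$. The exceptional probabilities sum to at most $(2/n)^n\cdot2/(n-1)\le1/n$. With probability at least $1-2/n$, therefore, \eqref{eq:rip} holds and \eqref{eq:word} holds for all $H,k,\Sigma,\Gamma$. By Lemma~\ref{lem:code}(iii), the squares of the braces in \eqref{eq:word} sum over $k<J$ to at most $Cn\ell$. Cauchy--Schwarz and \eqref{eq:energy} give
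\[
\sum_{k<J}|F_H(N_k\circ\Gamma)|\le C\sqrt{n(d\Lambda+\ell\Lambda^2)}\sqrt{n\ell}\le Cn\bigl(\sqrt{d\Lambda\ell}+\Lambda\ell\bigr).
\]
For any $N$, the sum $\sum_{i\ne j}G_{ij}N_{ij}$ is four times the average of $F_H(N)$ over all $H$. Finally, \eqref{eq:rip} implies $|G_{ij}|\le Cd$, so the remainder in \eqref{eq:tele} contributes at most $Cd\le Cn$. \qed

\subsection{Proof of Theorem \ref{thm:general}}
Write $b_m(\Sigma)=\tr(X^\top\Sigma^{\circ m}X)/(nd)\ge0$. Then $B_{\nuc}(\Sigma)=(1+o_P(1))\sum_ma_mb_m(\Sigma)$, with a factor that does not depend on $\Sigma$.

\medskip\noindent\underline{Part (b).}
Theorem~\ref{thm:cube} gives, uniformly over $m\ge3$ and $\|\Sigma\|_{\op}\le L$,
\begin{equation}\label{eq:bm}
|b_m(\Sigma)-1|\le C(\sqrt c+c)+o_P(1).
\end{equation}
Sum over $m\ge3$ and drop the first two terms.

\medskip\noindent\underline{Part (d).}
Let $P$ be the orthogonal projection onto the column space of $X$. By \eqref{eq:std}, $\|G/n-P\|_{\op}$, $\max_iG_{ii}/n$ and $\max_iP_{ii}$ are $o_P(1)$. So $I_n-(G-\diag G)/n$ is within $o_P(1)$ of $I_n-P$ in operator norm, and its row norms tend to one uniformly. It follows that $\|\Sigma^{(1)}-(I_n-P)\|_{\op}=o_P(1)$. Thus $\Sigma^{(1)}$ meets the budget with probability tending to one. By \eqref{eq:schur}, for every $f$,
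\begin{equation}\label{eq:onestep}
X^\top f(\Sigma^{(1)})X\preceq(1-a_1+o_P(1))X^\top X .
\end{equation}
The matching lower bound for $B_{\nuc}$ is part (b) if $a_2=0$, and Proposition~\ref{prop:easy} if $L^2\ell/d\to0$. It transfers to the operator norm because $B_{\op}\ge B_{\nuc}\tr G/(d\|X^\top X\|_{\op})=(1-o_P(1))B_{\nuc}$.

\medskip\noindent\underline{Part (c).}
Work on the events of Lemma~\ref{lem:rip} and Theorem~\ref{thm:cube}, with $n$ large and $\tr G\ge3nd/4$. Put $\sigma=e^{-4c-2}$ and $\eta=1/\{C'(1+c)\}$ for a large absolute constant $C'$. Choose $m\ge C''(1+c)$ and $m'\ge3m$ with $a_m,a_{m'}>0$, where $C''$ is large relative to $C'$. For $\|\Sigma\|_{\op}\le L$, let $M=\Sigma^{\circ m}$. We distinguish two cases.

First suppose $\|M\|_F^2\le\eta^2nL$. Each row of $M$ has squared norm at most $L$, so $\Lambda(M)\le\eta L$. Apply Theorem~\ref{thm:cube} to the pair $(M,\Sigma^{\circ(m'-3m)})$. For $C'$ large, its right side is at most $nd/4$. Hence $b_{m'}(\Sigma)\ge1/2$.

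Now suppose $\|M\|_F^2>\eta^2nL$. Write $M=M'+M''$, where $M'$ keeps the entries with $|\Sigma_{ij}|>1/2$. Each row of $M'$ has at most $4L$ nonzero entries. Since $|M''_{ij}|\le2^{2-m}\Sigma_{ij}^2$, each row of $M''$ has $1$-norm at most $2^{2-m}L$ and $2$-norm at most $2^{2-m}\sqrt L$. Applying Lemma~\ref{lem:rip} row by row,
\[
\|MX\|_F\ge\sigma\sqrt d\,\|M'\|_F-\|M''X\|_F\ge\sqrt{ndL}\,\bigl\{\sigma\eta-C2^{-m}(1+\sqrt c)\bigr\}\ge\tfrac12\sigma\eta\sqrt{ndL}.
\]
By \eqref{eq:schur}, $M\succeq M^2/L$. Hence $b_m(\Sigma)\ge\sigma^2\eta^2/4$.

The claim follows with $v=\min\{a_{m'}/2,\ a_m\sigma^2\eta^2/4\}$. For two arms, take odd $m$ and $m'$ of order $1+c$.

\medskip\noindent\underline{Part (a).}
For $c=0$, use \eqref{eq:onestep}. The case $c=\infty$ follows from finite $c$, because $\OPT_{\nuc}$ is nonincreasing in $L$. So let $0<c<\infty$ and fix $\epsilon\in(0,1/2)$. Take $Z$ from Lemma~\ref{lem:blocks} with $b=\lfloor(1-\epsilon)^2L\rfloor$.

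Let $z_i$ and $e_i$ be the rows of $Z$ and $PZ$. Then
\[
\sum_i\|e_i\|^2\le\|X^\top Z\|_F^2/\lambda_{\min}(X^\top X)=O_P(d).
\]
Call unit $i$ \emph{light} if $\|e_i\|\le\epsilon$, and in that case set $v_i=(z_i-e_i)/\|z_i-e_i\|$. Give each of the $O_P(d)$ other units a unit vector $v_i$ in a new coordinate of its own, padding all other vectors with zeros. Let $V$ have rows $v_i$ and set $\Sigma=VV^\top\in\cE$. Since $\|Z\|_{\op}^2\le b$, we have $\|\Sigma\|_{\op}\le b/(1-\epsilon)^2\le L$.

We will use that a matrix $W$ with rows $W_i$ and $\|W\|_F^2=O_P(d)$ satisfies $\|X^\top W\|_F^2=o_P(nd)$ in either of two situations.
\begin{enumerate}
\item[(N1)] $\sum_i\|W_i\|=O_P(d)$. Apply \eqref{eq:rip} to each column and use Minkowski's inequality. This gives $\|X^\top W\|_F\le C_0(\sqrt d\,\|W\|_F+\sqrt\ell\sum_i\|W_i\|)=O_P(d\sqrt\ell)$.
\item[(N2)] Rows from different blocks are orthogonal. Then $\|X^\top W\|_F^2$ is a sum over blocks. By \eqref{eq:rip}, the covariate matrix of each block has operator norm at most $C_0(\sqrt d+\sqrt{b\ell})=O(\sqrt d)$. The sum is therefore $O_P(d^2)$.
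\end{enumerate}

Consider the linear term. For a light unit, $v_i-(z_i-e_i)=t_iz_i-t_ie_i$ with $|t_i|\le2\|e_i\|$. The rows $t_iz_i$ form a matrix of type (N2). The rows $t_ie_i$, together with the differences $v_i-(z_i-e_i)$ of the other units, form a matrix of type (N1). Since $X^\top(I_n-P)Z=0$, we obtain $b_1(\Sigma)=o_P(1)$.

Now fix $m\ge2$, so that $nd\,b_m(\Sigma)=\|\sum_iX_i\otimes v_i^{\otimes m}\|^2$. Write $v_i=z_i+r_i$, where $\|r_i\|\le2$ and $\sum_i\|r_i\|^2=O_P(d)$. Expand $v_i^{\otimes m}-z_i^{\otimes m}$ into $2^m-1$ terms. Every term with a factor $z_i$ is of type (N2). The remaining term $r_i^{\otimes m}$ is of type (N1), because $m\ge2$. Hence
\[
b_m(\Sigma)=\|X^\top Z\|_F^2/(nd)+o_P(1).
\]
The uniform bound \eqref{eq:bm} controls the tail of the series, so we may sum over $m$. This proves (a) with $(1-\epsilon)^2c$ in place of $c$. Let $\epsilon\downarrow0$. \qed

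\subsection{Proof of Theorem \ref{thm:two}}
Here $a_1=2/\pi$ and $a_2=0$. The lower bound follows from Theorem~\ref{thm:general}(b) when $C(\sqrt c+c)\le1/2$, and from Theorem~\ref{thm:general}(c) for all other finite $c$. For the upper bound, put $\theta=\sqrt{1-e^{-\gamma c}}$. Then $1-\theta\le\min\{e^{-\theta},e^{-\gamma c}\}$, and $\theta\ge\sqrt{\gamma c/2}$ when $\gamma c\le1$. Apply Theorem~\ref{thm:general}(a). \qed

\subsection{Proof of Theorem \ref{thm:free}}
The second Hermite coefficient of $\mathbb I\{t\le q_1\}$ is $-q_1\phi(q_1)/\sqrt2$, which is nonzero for $K\ge3$. Arm $K$ is symmetric to arm $1$, so $a_2>0$. By the triangle inequality and \eqref{eq:std}, the ratio in the theorem is at least $(1-o_P(1))\|\tilde X^\top f(\Sigma)\tilde X\|_{\op}/n$.

If $\|\Sigma\|_F^2\ge n/a_2$, this operator norm is at least $\mathbf 1^\top f(\Sigma)\mathbf 1\ge a_2\|\Sigma\|_F^2\ge n$. Otherwise, by Proposition~\ref{prop:easy}, it is at least
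\[
\tr(X^\top f(\Sigma)X)/d\ge(1-a_1)(1-\mu/a_2)\tr G/d=(1-a_1-o_P(1))n .
\]
For the upper bound, the proof of \eqref{eq:onestep} applies to $\tilde X$ and to each $f_k/f_k(1)$. Average the resulting bounds with weights $w_k^2f_k(1)$. \qed

\subsection{Proof of Proposition \ref{prop:maps}}
Write $T_i=V_i\zeta$, where $\zeta$ is a standard Gaussian vector and $V_iV_i^\top=I_p$. The projections $P_i=V_i^\top V_i$ satisfy $\sum_iP_i\preceq LI$. Fix an arm $k$. The multivariate Hermite expansion gives tensors $h_{i,m}\in(\mathrm{range}\,P_i)^{\otimes m}$ with $\Cov_k(D)_{ij}=\sum_{m\ge1}\langle h_{i,m},h_{j,m}\rangle$.

For $m\ge2$, let $P^{[1]}$ and $P^{[2]}$ denote a projection acting on the first and on the second tensor factor. Projections on different factors commute, so
\[
\langle h_{i,m},h_{j,m}\rangle=\langle P_i^{[2]}h_{i,m},P_j^{[1]}h_{j,m}\rangle=\langle P_j^{[1]}h_{i,m},P_i^{[2]}h_{j,m}\rangle .
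\]
Moreover, $\sum_{j:j\ne i}\|P_j^{[1]}h_{i,m}\|^2\le(L-1)\|h_{i,m}\|^2$, and likewise for the second factor. Cauchy--Schwarz gives
\[
\sum_{i\ne j}|\langle h_{i,m},h_{j,m}\rangle|\le(L-1)\sum_i\|h_{i,m}\|^2 .
\]
For $m=1$, we have $\|h_{i,1}\|=\sup_{\|u\|=1}\E[\mathbb I\{D_i=k\}u^\top\zeta]\le\phi(q_1)$, since a half-space maximizes this expectation among events of probability $1/K$. Also $\sum_{m\ge1}\|h_{i,m}\|^2=\nu:=(K-1)/K^2$. Dropping the term $m=1$ therefore gives
\[
\tr(X^\top\Cov_k(D)X)\ge\{\nu-\phi(q_1)^2-\nu\mu(L-1)\}\tr G .
\]
Sum over $k$. \qed

\section{Proofs of Supporting Lemmas}\label{app:lemmas}
\subsection{Proof of Lemma \ref{lem:rip}}
Let $s=\lceil d/\ell\rceil$, so that $s\ell\le2d$. For unit vectors $z$ and $u$, we have $\PP(|z^\top Xu|>t)\le2e^{-t^2/2}$. Use $1/4$-nets and a union bound over supports. Some submatrix of $s$ rows has operator norm above $2t$ with probability at most $2n^s9^{s+d}e^{-t^2/2}$. For $t=C\sqrt d$, this is at most $1/n$.

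Given $z$, sort its entries by decreasing magnitude and split them into consecutive groups $z^1,z^2,\dots$ of size $s$. Then $\|z^{j+1}\|_2\le\|z^j\|_1/\sqrt s$, so $\sum_j\|z^j\|_2\le\|z\|_2+\|z\|_1/\sqrt s$. This proves \eqref{eq:rip}.

For the second claim, put $s=\lfloor4L\rfloor=o(d)$ and $\sigma=e^{-4c-2}$. By \eqref{eq:rip}, every submatrix of $s$ rows has operator norm at most $\bar C\sqrt d$, where $\bar C=C(1+\sqrt c)$. For each support, take a $(\sigma/\bar C)$-net of the unit sphere. It suffices that $\|X^\top z\|\ge2\sigma\sqrt d$ on all these nets. Since $\PP(\chi_d^2\le t^2d)\le(t\sqrt e)^d$, this fails with probability at most
\[
n^s(3\bar C/\sigma)^s(2\sigma\sqrt e)^d\le\exp\{d(\log2-3/2+o(1))\}\to0 .
\]
This completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:code}}
Let $\Psi(M)=\log\det(I_n+M)$. On $\cE$, this function is strictly concave and takes values in $[0,n\log2]$. We maintain a compact convex set $\mathcal C\ni\Sigma$, initially $\cE$, and the unique maximizer $M$ of $\Psi$ on $\mathcal C$.

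Stage $k\ge1$ runs as follows. While some $i<j$ has $|\Sigma_{ij}-M_{ij}|>\delta_k/3$, take the first such pair and let $s$ be the sign of $\Sigma_{ij}-M_{ij}$. Record the letter $(i,j,s)$, replace $\mathcal C$ by
\[
\mathcal C\cap\{M':s(M'_{ij}-M_{ij})\ge\delta_k/3\},
\]
and update $M$. When no such pair remains, record an end marker and set $S_k=M\circ\mathbb I\{|M|>2\delta_k/3\}$. Let $\omega_k$ be everything recorded so far. The alphabet has $n(n-1)+1$ letters. The procedure can be replayed from the word, which gives (i).

If an entry of $M$ is set to zero in $S_k$, then $|\Sigma_{ij}|\le\delta_k$. If it is kept, then $|\Sigma_{ij}|>\delta_k/3$ and $|M_{ij}|\le|\Sigma_{ij}|+\delta_k/3\le2|\Sigma_{ij}|$. This gives (ii).

It remains to bound the number $t_k$ of cuts in stage $k$. Suppose a cut moves the maximizer from $M$ to $M+\Delta$. Then $\Delta$ has zero diagonal and $|\Delta_{ij}|\ge\delta_k/3$. Let $\psi(x)=\Psi(M+x\Delta)$ and $A=I_n+M+x\Delta$ for $x\in[0,1]$. Optimality of $M$ gives $\psi'(0)\le0$. Let $u$ be the sum of the $i$th and $j$th coordinate vectors. Then $u^\top\Delta u=2\Delta_{ij}$ and $u^\top Au\le6$, so
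\[
-\psi''(x)=\|A^{-1/2}\Delta A^{-1/2}\|_F^2\ge\Bigl(\frac{u^\top\Delta u}{u^\top Au}\Bigr)^2\ge\frac{\delta_k^2}{81}.
\]
Each cut thus lowers $\Psi(M)$ by at least $\delta_k^2/162$. Hence $\sum_kt_k\delta_k^2\le162\,n\log2$, and every stage terminates. Finally,
\[
\sum_k\delta_k^2|\omega_k|=\sum_j(t_j+1)\sum_{k\ge j}\delta_k^2=\frac43\sum_j(t_j+1)\delta_j^2\le Cn ,
\]
which is (iii). \qed

\subsection{Proof of Lemma \ref{lem:blocks}}
We have $b\to\infty$ and $b=o(d)$. Let $h=\lfloor n/b\rfloor$, so that $h\ge n^\gamma$ for large $n$. The last $n-hb$ units form singleton blocks and contribute $O_P(bd)=o_P(nd)$. From now on, consider only the first $n'=hb$ units.

Put $\lambda=\gamma b\ell/d$ and $\theta=\sqrt{1-e^{-\lambda}}$. For a partition $\pi$ into $h$ labelled blocks of size $b$, let $\Pi=Z_\pi Z_\pi^\top/b$, an orthogonal projection. Let $Q_\pi$ be the law under which the columns of $X$ are independent $\cN(0,I-\theta\Pi)$ vectors. Let $Q$ be the average of $Q_\pi$ over $\pi$, and define $F(X)=\min_\pi\|X^\top Z_\pi\|_F$. Under $Q_\pi$, the variable $\|X^\top Z_\pi\|_F^2$ is distributed as $b(1-\theta)\chi^2_{hd}$. A chi-squared variable has median below its mean, so
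\[
Q(F\le t_0)\ge1/2,\qquad t_0=\sqrt{(1-\theta)nd}.
\]

We now bound the second moment of $dQ/d\PP$. Let $\pi$ and $\pi'$ be independent uniform partitions, and let $n_{aa'}$ be the sizes of the intersections of their blocks. Gaussian integration gives
\[
\E\Bigl(\frac{dQ}{d\PP}\Bigr)^2=\E_{\pi,\pi'}\det(I-\theta^2\Pi\Pi')^{-d/2}\le\E_{\pi,\pi'}\exp\Bigl(\alpha\sum_{a,a'}n_{aa'}^2\Bigr),\qquad\alpha=\frac{d\lambda}{2b^2}.
\]
The inequality holds because the eigenvalues of $\Pi\Pi'$ lie in $[0,1]$, where $-\log(1-\theta^2x)\le\lambda x$, and because $\tr(\Pi\Pi')=\sum n_{aa'}^2/b^2$.

Independent uniform labels in $\{1,\dots,h\}$ produce equal block sizes with probability $n'!/(b!^hh^{n'})\ge e^{-n}$. At the cost of a factor $e^n$, we may therefore generate $\pi'$ by such labels. Reveal them one at a time. A unit that joins an intersection of current size $k$ raises $\sum n_{aa'}^2$ by $2k+1$. Here $k\le b$, and its conditional mean is at most $b/h$. By convexity, $e^{2\alpha k}\le1+(k/b)e^{2\alpha b}$. Since $e^{2\alpha b}=n^\gamma\le h$, the conditional mean of $e^{2\alpha k}$ is at most $2$. The second moment is thus at most $(2e^{1+\alpha})^n$.

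Cauchy--Schwarz now gives $\PP(F\le t_0)\ge e^{-Cn(1+\alpha)}$. The function $F$ is $\sqrt b$-Lipschitz in the Frobenius norm, so Gaussian concentration gives $\PP(|F-\E F|\ge t)\le2e^{-t^2/(2b)}$. Comparing the two bounds,
\[
\E F\le t_0+C\sqrt{nb(1+\alpha)}=t_0+o(\sqrt{nd}),
\]
because $b=o(d)$ and $b\alpha=d\lambda/(2b)=o(d)$. Finally, $F=\E F+O_P(\sqrt b)$ and $\lambda\to\gamma c'$. \qed

\end{document}
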